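# Non-Reconstruction Rates and Edit Distance in the Sparse Hypergraph Stochastic Block Model

Claude

*Autonomous unpublished manuscript*

## Abstract

Below the detection threshold of the sparse hypergraph stochastic block model, the hypergraph says asymptotically nothing about whether two given vertices are in the same community. We find the exact order of the advantage that remains, for every hyperedge size and everywhere strictly below the information-theoretic threshold. Let $\alpha$ be the average number of neighbours of a vertex, and $\beta$ the average excess of neighbours from its own community. The order is $1/n$ if $\beta<1$, $(\log n)/n$ if $\beta=1$, and $n^{\gamma-1}$ if $\beta>1$, where $\gamma=\log\beta/\log\alpha<1/2$. We then determine how many hyperedges must be changed, on average, to turn the Erdős–Rényi hypergraph into the block model. In the same three cases the answer is $\Theta(1)$, $\Theta(\log\log n)$ and $n^{\gamma}$ up to logarithms. The best previous upper bound, proved for graphs, was $O(\sqrt n)$.

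## 1 Introduction

Community detection seeks hidden groups in relational data. When a relation can involve more than two individuals, the data form a hypergraph, and the standard test case is the *hypergraph stochastic block model* (HSBM). A basic way to study this model is to compare it with an Erdős–Rényi hypergraph of the same density.

Zhang, Suter, Truong and Gilani [21], following Mossel et al. [13] and Yuan et al. [20], made this comparison by counting loose cycles. The block model has a surplus of cycles of each length, and above the Kesten–Stigum threshold the surplus separates the two models. At and below that threshold, they conjectured that the hypergraph and the spin of one vertex leave the spin of another asymptotically uniform [21, Conjecture 4.1].

We ask two quantitative questions. Where the conjectured limit holds, how fast is it approached? And does the surplus of loose cycles account for the whole cost of converting one model into the other? The first answer leads to the second, and both show a phase transition inside the regime where detection is impossible.

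### 1.1 The block model and its Erdős–Rényi counterpart

Fix an integer $d\ge2$ and constants $a>b>0$. We identify a $d$-uniform hypergraph on $[n]$ with its set of hyperedges, and write $\oplus$ for symmetric difference. In the HSBM, the spins $\sigma_1,\dots,\sigma_n$ are independent uniform signs. Given the spins, each $d$-set is a hyperedge of $H$ independently, with probability $a/\binom n{d-1}$ if its spins agree and $b/\binom n{d-1}$ otherwise. Put

$$\alpha=(d-1)\frac{a+(2^{d-1}-1)b}{2^{d-1}},\qquad \beta=(d-1)\frac{a-b}{2^{d-1}},\qquad \theta=\frac\beta\alpha,\qquad \kappa=\frac{\beta^2}{\alpha}.$$

We use $(\alpha,\theta)\in(0,\infty)\times(0,1)$ as parameters. Write $[x]_k=x(x-1)\cdots(x-k+1)$ and $\sigma_T=\prod_{i\in T}\sigma_i$. The conditional probability of a hyperedge $e$ is then $p(1+\theta\varphi_e(\sigma))$, where

$$p=\frac{\alpha\,(d-2)!}{[n]_{d-1}},\qquad \varphi_e(\sigma)=\sum_{\emptyset\ne T\subseteq e,\ |T|\text{ even}}\sigma_T .$$

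Let $\mathbb P_n,\mathbb E$ refer to this model, and $\tilde{\mathbb P}_n,\tilde{\mathbb E}$ to the Erdős–Rényi model with hyperedge probability $p$. Our first quantity is

$$\Delta_n:=\mathbb E\big|\mathbb E[\sigma_1\sigma_2\mid H]\big|=2\,\mathbb E\Big|\mathbb P_n(\sigma_1=+1\mid H,\sigma_2)-\frac12\Big| .$$

Our second is the *edit distance*, or Hamming–Wasserstein distance,

$$W_n:=\min_{\text{couplings}}\mathbb E|H\oplus\tilde H|=\max_{f}\big(\mathbb Ef-\tilde{\mathbb E}f\big).$$

Here $H\sim\mathbb P_n$ and $\tilde H\sim\tilde{\mathbb P}_n$. The maximum is over $1$-Lipschitz $f$, meaning that adding a hyperedge changes $f$ by at most one. The equality is Kantorovich duality.

Deleting hyperedges independently lowers $\alpha$ and preserves $\theta$, so $\Delta_n$ is non-decreasing in $\alpha$. Define the information-theoretic threshold by

$$\alpha_*=\alpha_*(d,\theta):=\sup\{\alpha:\Delta_n\to0\}.$$

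Our proofs use one earlier result about the model. If $\beta^2>\alpha$, there are an estimator $\hat\sigma(H)$ and a constant $c>0$ such that $|n^{-1}\sum_i\sigma_i\hat\sigma_i|\ge c$ with probability tending to one. See [12, 14] for $d=2$ and Pal and Zhu [17, Theorem 1.1] for $d\ge3$. The mean square of this overlap is at most $\Delta_n+1/n$. Therefore

$$\liminf_{n\to\infty}\Delta_n>0\ \text{ if }\beta^2>\alpha,\qquad\text{and so}\qquad \alpha_*\le\theta^{-2}. \tag{1}$$

Lower bounds on $\alpha_*$ come from non-reconstruction on hypertrees, through the reduction in [13] and [7, Section D]. They give $\alpha_*=\theta^{-2}$ for $d=2$ [13], for $d=3,4$ (Gu and Polyanskiy [7]) and for $d=5$ (Gu [5]). For every $d$, [7, Theorem 2] implies $\alpha_*>1/\theta$. Thus the range $\alpha<\alpha_*$ always contains the case $\beta\le1$ and extends beyond it. Gu and Pandey [6] showed that $\alpha_*<\theta^{-2}$ when $d\ge7$ and $\theta$ is small, so the conjecture of [21] does not hold in full. We therefore state our results in terms of $\alpha_*$.

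### 1.2 Main results

When $\beta>1$, put $\gamma:=\log\beta/\log\alpha$. By (1), $\gamma<1/2$ whenever $\alpha<\alpha_*$. Throughout, $n$ is large, and $c,C$ are positive constants independent of $n$.

**Theorem 1.1.** *Let $d\ge2$ and $\alpha<\alpha_*$. Then*

$$\Delta_n=\begin{cases}\Theta(1/n),&\beta<1,\\ \Theta((\log n)/n),&\beta=1,\\ \Theta(n^{\gamma-1}),&\beta>1.\end{cases}$$

**Theorem 1.2.** *Let $d\ge2$.*

*(1) Suppose $\alpha<\alpha_*$. Then $W_n=\Theta(1)$ if $\beta<1$, and $W_n=\Theta(\log\log n)$ if $\beta=1$. If $\beta>1$, then*

$$\frac{c\,n^\gamma}{\log^5n}\le W_n\le\frac{C\,n^\gamma}{\log n}.$$

*(2) If $\alpha>\alpha_*$, then $\limsup W_n/n>0$. If $\beta^2>\alpha$, then $W_n=\Theta(n)$.*

*(3) If $d\le4$ and $\beta^2=\alpha$, then $c\sqrt n/\log^5n\le W_n\le C\sqrt{n\log n}$.*

Two typical vertices of the giant component are at distance about $\log_\alpha n$, and $n^{\gamma-1}=\theta^{\log_\alpha n}$. So for $\beta>1$, the whole hypergraph gives the same order of advantage as one shortest path. The surplus of loose $k$-cycles is about $\beta^k/(2k)$. For $\beta\ge1$, Theorem 1.2(1) says that $W_n$ is, up to logarithms, the total surplus over $k\le\log_\alpha n$. Longer cycles have a much larger surplus, but they do not raise the cost. For $d\le4$, the theorem gives the exponent of $W_n$ for all $a>b>0$.

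To our knowledge, Theorems 1.1 and 1.2(1) are new even for graphs. A second-moment estimate gives only $\Delta_n=O(n^{-1/2})$. For $d=2$, Bollobás and Riordan [3] asked when $W_n=o(n)$, and Hirst [8, Theorem 1.2] proved $W_n=O(\sqrt n)$ for $\beta^2<\alpha$. This is the closest earlier work. Hirst also states a lower bound of order $\alpha^k/k$, with $k=\log^{1/3}n$, for all $0\le\beta\le\alpha$ [8, Theorem 1.3]. That statement cannot hold in this generality, since the two laws coincide at $\beta=0$. With $\beta>1$ as the base, it is weaker than our lower bound.

Theorem 1.2(2) is close to the results of Mossel, Sly and Sohn [15] on relative entropy, and we include it to complete the picture. Edit distances for dense exponential random graphs are studied in [18, 19].

Section 2 states our estimates and derives the main results, and Section 3 proves the estimates. Section 4 discusses what remains open, and Section 5 concludes.

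## 2 Posterior correlations and loose paths

A *loose path* of length $k$ from $u$ to $v\neq u$ consists of hyperedges $e_1,\dots,e_k$. Consecutive hyperedges share exactly one vertex, other pairs are disjoint, $u$ lies only in $e_1$, and $v$ lies only in $e_k$. A *loose $k$-cycle*, $k\ge3$, is the cyclic version, on $k(d-1)$ vertices. Let $X_k$ count the loose $k$-cycles in $H$.

For a hypergraph $S$, let $\operatorname{rk}(S)$ be the dimension of the cycle space of its vertex–hyperedge incidence graph. Expand $\mathbb E[\sigma_T\prod_{e\in S}(1+\theta\varphi_e)]$. The non-zero terms correspond to the subgraphs of the incidence graph whose set of odd-degree vertices is $T$. A subgraph that touches $j$ hyperedges contributes $\theta^j$. Hence

$$\mathbb P_n(S\subseteq H)\le2^{\operatorname{rk}(S)}p^{|S|},\qquad \mathbb E[\sigma_u\sigma_v\mathbf 1\{\pi\subseteq H\}]=(\theta p)^{|\pi|} \tag{2}$$

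for every loose path $\pi$ from $u$ to $v$. Likewise, a given loose $k$-cycle is present with probability $p^k(1+\theta^k)$.

There are $[n-2]_{k(d-1)-1}/((d-2)!)^k$ possible loose paths of length $k$ from $u$ to $v$, and $[n]_{k(d-1)}/(2k((d-2)!)^k)$ possible loose $k$-cycles. Uniformly for $k=O(\log n)$, it follows that

$$\sum_{\pi:u\to v,\ |\pi|=k}p^k\sim\frac{\alpha^k}n,\qquad \mathbb EX_k-\tilde{\mathbb E}X_k\sim\frac{\beta^k}{2k}. \tag{3}$$

The second formula is the surplus computed in [20, 21].

Let $A_e=\mathbf 1\{e\in H\}$ and $Y_e=(A_e-p)/(1-p)$. For $s\in[0,\theta]$, put

$$L^s_\sigma=\prod_e\big(1+s\varphi_e(\sigma)Y_e\big),\qquad Z_T^s=2^{-n}\sum_\sigma\sigma_TL^s_\sigma .$$

We omit the superscript when $s=\theta$, and write $Z=Z_\emptyset$. The function $L^s_\sigma$ is the density with respect to $\tilde{\mathbb P}_n$ of the model with parameters $(\alpha,s)$, given $\sigma$. In that model, $\sigma_Tg(H)$ therefore has mean $\tilde{\mathbb E}[Z_T^sg]$. Norms $\|\cdot\|_q$ are taken under $\tilde{\mathbb P}_n$, so $\Delta_n=\|Z_{\{1,2\}}\|_1$.

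The key estimate controls short paths in $L^1$ and long paths in $L^2$.

**Theorem 2.1.** *Let $\alpha<\alpha_*$ and fix $\Lambda>0$. There is a constant $C$ with the following properties. For all $s\in[0,\theta]$ and $1\le k\le\Lambda\log n$, we can write $Z^s_{\{1,2\}}=G_k+G_k'$, where*

$$\|G_k\|_1\le\frac Cn\sum_{j=0}^{k-1}(\alpha s)^j,\qquad \|G'_k\|_2\le\frac{C(\alpha s^2)^{k/2}}{\sqrt n}+\frac Cn ,$$

*and $\tilde{\mathbb E}[G'_k\mathbf 1\{\pi\subseteq H\}]=(sp)^{|\pi|}$ for every loose path $\pi$ from $1$ to $2$ with $k<|\pi|\le\Lambda\log n$. Moreover, $\|Z_T^s\|_1\le C/n$ if $|T|$ is even and $4\le|T|\le d$.*

The lower bounds use the following counts.

**Theorem 2.2.** *Let $\alpha>1$.*

*(1) Let $N_{\le k}$ count the loose paths from $1$ to $2$ of length at most $k$. Uniformly for $k=O(\log n)$, we have $\tilde{\mathbb E}[N_{\le k}]_2\le C(\alpha^k/n)^2$.*

*(2) For suitable constants $c,C$, let $(k,h)$ be either of*

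$$\big(\lceil\tfrac12\log_\alpha n\rceil,\ C\big),\qquad\big(\lfloor\log_\alpha(cn/\log^4n)\rfloor,\ C\log^2n\big),$$

*and put $X=X_3+\dots+X_k$. There is an $h$-Lipschitz function $f$ with $0\le f\le X$ and $\mathbb E(X-f)=o(1)$.*

Let $I_n=I_n(\alpha)=\mathbb E\log Z$ be the relative entropy of the two hypergraph laws.

**Lemma 2.3.** *For all parameters, $cI_n\le W_n\le C\sqrt{nI_n}$ and*

$$W_n\le Cn\int_0^\theta\ \max_{|T|\text{ even},\ 2\le|T|\le d}\|Z_T^s\|_1\,ds. \tag{4}$$

*If $d\le4$ and $\beta^2=\alpha$, then $I_n=O(\log n)$.*

**Lemma 2.4.** *Let $\sigma'$ be a sample from the posterior law of $\sigma$ given $H$, and put $R=n^{-1}\sum_i\sigma_i\sigma_i'$. Suppose that $I_n(\alpha^+)=o(n)$ along a sequence of $n$, for some $\alpha^+>\alpha$ and the same $\theta$. Then for every $\delta>0$ there is $c>0$ such that $\mathbb P_n(|R|>\delta)\le e^{-cn}$ along that sequence.*

Since $\mathbb E[\sigma_T\sigma'_T]=\mathbb E\big(\mathbb E[\sigma_T\mid H]^2\big)$, we also have

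$$\Delta_n^2\le\mathbb ER^2\le\Delta_n+1/n. \tag{5}$$

*Proof of Theorem 1.1.* If $\beta<1$, apply Theorem 2.1 with $k=O(\log n)$ chosen so that $\kappa^k\le1/n$. If $\beta\ge1$, apply it with $k=\ell:=\lceil\log_\alpha n\rceil$, for which $n^{-1/2}(\alpha s^2)^{\ell/2}\le(\alpha s)^\ell/n$. Uniformly in $s\in[0,\theta]$, we get

$$\|Z^s_{\{1,2\}}\|_1\le\frac Cn\quad(\beta<1),\qquad \|Z^s_{\{1,2\}}\|_1\le\frac Cn\sum_{j=0}^\ell(\alpha s)^j\quad(\beta\ge1). \tag{6}$$

Taking $s=\theta$ proves the three upper bounds.

For the lower bounds, first let $\beta\le1$. The block model can be coupled inside an Erdős–Rényi hypergraph with parameter $\alpha_1=2+2^{d-1}\alpha$. Take $k=\lfloor\frac13\log_{\alpha_1}n\rfloor$. By (2), (3) and Theorem 2.2(1) applied to $\alpha_1$,

$$\Delta_n\ge\mathbb E[\sigma_1\sigma_2\mathbf 1\{N_{\le k}\ge1\}]\ge\mathbb E[\sigma_1\sigma_2N_{\le k}]-\mathbb E[N_{\le k}]_2\ge\frac1{2n}\sum_{j=1}^k\beta^j-Cn^{-4/3}.$$

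This has the required order.

Now let $\beta>1$. Fix an integer $J\ge1$ and $\varepsilon\in(0,1)$, and take $k=\lfloor\log_\alpha(\varepsilon n)\rfloor$. Let $N$ count the loose paths from $1$ to $2$ of length exactly $k$. We have $\mathbf 1\{N\ge1\}=N-(N-1)_+$ and $(N-1)_+^2\le[N]_2$. Theorems 2.1 and 2.2(1) give

$$\begin{aligned}\Delta_n&\ge\tilde{\mathbb E}[Z_{\{1,2\}}\mathbf 1\{N\ge1\}]\\ &\ge\tilde{\mathbb E}[G'_{k-J}N]-\|G'_{k-J}\|_2\big(\tilde{\mathbb E}[N]_2\big)^{1/2}-\|G_{k-J}\|_1\\ &\ge\frac{\beta^k}n\Big(1-o(1)-C\kappa^{-J/2}\varepsilon^{1/2}-C\beta^{-J}\Big),\end{aligned}$$

where $C$ does not depend on $J$ or $\varepsilon$. Choose $J$ large and then $\varepsilon$ small. This gives $\Delta_n\ge\beta^k/(2n)\ge cn^{\gamma-1}$. $\square$

*Proof of Theorem 1.2.* (1) Insert (6) and the last assertion of Theorem 2.1 into (4). We obtain $W_n\le C$ for $\beta<1$, and

$$W_n\le C\sum_{j=0}^\ell\frac{\beta^j}{j+1}\qquad\text{for }\beta\ge1 .$$

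These are the stated upper bounds.

For $\beta\ge1$, the function in Theorem 2.2(2) and formula (3) give

$$W_n\ge\frac{\mathbb Ef-\tilde{\mathbb E}f}h\ge\frac{\mathbb EX-\tilde{\mathbb E}X-o(1)}h\ge\frac ch\sum_{j=3}^k\frac{\beta^j}j .$$

If $\beta=1$, the first choice of $(k,h)$ gives $c\log\log n$. If $\beta>1$, the second gives

$$W_n\ge cn^\gamma/(\log n)^{3+4\gamma}, \tag{7}$$

without any assumption involving $\alpha_*$.

For $\beta<1$, let $f$ be the largest number of loose $3$-cycles in $H$ no two of which share a hyperedge. This function is $1$-Lipschitz. If two distinct loose $3$-cycles share a hyperedge and have $j$ hyperedges in all, they span fewer than $(d-1)j$ vertices. So $\mathbb E(X_3-f)=O(1/n)$, and $W_n\ge\beta^3/6-o(1)$.

(2) Choose $\alpha^-\in(\alpha_*,\alpha)$. Along some subsequence, $\Delta_n$ at $\alpha^-$ is bounded away from zero, and by (5) so is $\mathbb ER^2$. By Lemma 2.4, no further subsequence has $I_n(\alpha)=o(n)$. Thus $W_n\ge cI_n\ge c'n$ along the subsequence. If $\beta^2>\alpha$, take $\alpha^-\in(\theta^{-2},\alpha)$. By (1), the argument then applies to all large $n$. The independent coupling always gives $W_n=O(n)$.

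(3) Combine (7), where now $\gamma=1/2$, with Lemma 2.3. $\square$

## 3 Building blocks for proving Theorems 2.1 and 2.2

Several ingredients are borrowed. The expansion into paths and cycles is the high-temperature expansion used by Aizenman, Lebowitz and Ruelle [1]. Its truncation is the low-degree likelihood ratio [9, 10]. Restricting a second moment to small overlaps comes from [4, 15]. Splitting off one centred indicator at a time resembles Massoulié's matrix expansion [12]. The bound $W_n\le C\sqrt{nI_n}$ is a transport inequality of Marton's type [11], and making a subgraph count Lipschitz by packing is a device of Bollobás [2].

For two spin vectors $\sigma,\sigma'$, let $R,M,M'$ be the averages of $\sigma_i\sigma_i'$, $\sigma_i$ and $\sigma'_i$. Compare sampling vertices with and without replacement. For sets $T,T'$ of bounded size, this shows that the average of $\sigma_T\sigma'_{T'}$ over all simultaneous relabellings of $T$ and $T'$ is

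$$R^{|T\cap T'|}M^{|T\setminus T'|}M'^{\,|T'\setminus T|}+O(1/n). \tag{8}$$

Put $\hat p=p/(1-p)$ and $Y_S=\prod_{e\in S}Y_e$. Under $\tilde{\mathbb P}_n$, the $Y_S$ are orthogonal and $\|Y_S\|_2^2=\hat p^{|S|}$. Hence

$$Q(\sigma,\sigma'):=\tilde{\mathbb E}[L_\sigma L_{\sigma'}]=\prod_e(1+x_e),\qquad x_e:=\theta^2\hat p\,\varphi_e(\sigma)\varphi_e(\sigma').$$

We have $\sum_ex_e^2=O(1)$ and $\sum_e|x_e|=O(n)$. By (8),

$$\sum_ex_e=\frac{\kappa n}{d(d-1)}\sum_{T,T'}R^{|T\cap T'|}M^{|T\setminus T'|}M'^{\,|T'\setminus T|}+O(1), \tag{9}$$

where $T,T'$ range over the non-empty even subsets of $[d]$. We write $\mathbf P,\mathbf E$ for probability and expectation over *independent* uniform $\sigma,\sigma'$.

We also need concentration. Let $f$ be a $1$-Lipschitz function of independent indicators whose means $p_e$ have sum $O(n)$. Its exposure martingale has increments bounded by $1$, with conditional variances at most $p_e$. Since $e^x\le1+x+x^2$ for $|x|\le1$,

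$$\mathbb Ee^{\lambda(f-\mathbb Ef)}\le e^{C\lambda^2n}\qquad(|\lambda|\le1). \tag{10}$$

This applies under $\tilde{\mathbb P}_n$, and under $\mathbb P_n$ given $\sigma$. Flipping one spin changes $\mathbb E[f\mid\sigma]$ by $O(1)$. With the bounded differences inequality, we get for every $\varepsilon>0$

$$\mathbb P_n(|f-\mathbb Ef|>\varepsilon n)\le e^{-c(\varepsilon)n}. \tag{11}$$

*Proof of Lemma 2.3.* Adding a hyperedge multiplies each $L_\sigma$ by a factor between two positive constants, because $\theta<1$. So $\log Z$ is $C$-Lipschitz. As $\tilde{\mathbb E}\log Z\le0$, we get $I_n\le CW_n\le C'n$.

For $1$-Lipschitz $f$, the entropy inequality and (10) give $\mathbb Ef-\tilde{\mathbb E}f\le I_n/\lambda+C\lambda n$ for $0<\lambda\le1$. Taking $\lambda=\sqrt{I_n/(C'n)}$ gives $W_n\le C\sqrt{nI_n}$.

Next, let $\nabla_ef(H)=f(H\cup\{e\})-f(H\setminus\{e\})$. Given $\sigma$, the mean of $f$ is multilinear in the probabilities $p(1+s\varphi_e)$. Differentiating gives

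$$\frac{d}{ds}\tilde{\mathbb E}[Z_\emptyset^sf]=p\sum_e\ \sum_{\emptyset\ne T\subseteq e,\ |T|\text{ even}}\tilde{\mathbb E}[Z_T^s\,\nabla_ef].$$

Since $|\nabla_ef|\le1$ and $p\binom nd=O(n)$, integration proves (4).

Finally, let $d\le4$ and $\kappa=1$, and suppose $M=M'=m$. Each monomial in (9) with $T\ne T'$ has absolute value at most $m^2$. Therefore

$$\log Q\le n(R^2/2+R^4/12)+Cnm^2+C .$$

Chernoff's bound gives $\mathbf P(R=r)\le e^{-n(r^2/2+r^4/12)}$, and $R$ takes $n+1$ values. So

$$\mathbf E[Q\mid M=M'=m]\le C(n+1)e^{Cnm^2}/\,\mathbf P(M=m)^2 .$$

By Jensen's inequality, the logarithm of the left side bounds the relative entropy of the law of $H$ given $M=m$. Now average over $m$, using convexity of relative entropy. Since $\mathbf EM^2=1/n$ and the entropy of $M$ is at most $\log(n+1)$, we get $I_n\le3\log(n+1)+C$. $\square$

*Proof of Lemma 2.4.* Draw $H^+$ from either the block model or the Erdős–Rényi model with parameter $\alpha^+$. Let $p^+$ and $Z^+$ be the corresponding $p$ and $Z$. Keep each hyperedge independently with probability $\alpha/\alpha^+$ to get $H$. Then draw $\sigma'$ from the block-model posterior given $H$. Define

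$$V=\sum_{e\notin H}\big(\mathbf 1\{e\in H^+\}-\eta\big)\sum_{\{i,j\}\subseteq e}\sigma'_i\sigma'_j,\qquad\eta=\frac{p^+-p}{1-p}.$$

In the Erdős–Rényi case, given $(H,\sigma')$, the indicators in $V$ are independent with mean $\eta$. In the block model, given $(\sigma,H,\sigma')$, they are independent with means $\eta(1+\theta\varphi_e(\sigma))+O(p^2)$. By (8), the conditional mean of $V$ is then

$$c_1nR^2+O(n|M|+p|H|+1),\qquad c_1=\theta(\alpha^+-\alpha)/2.$$

Indeed, every non-empty even $T\neq\{i,j\}$ has an element outside $\{i,j\}$, which contributes a factor $M$.

Outside an event of exponentially small probability, $|H|=O(n)$ and $|M|$ is below any prescribed positive constant. Let $\mathcal A=\{V>c_1\delta^2n/2\}$. By (10), there is $c_2>0$ such that

$$\tilde{\mathbb P}_n(\mathcal A)\le e^{-2c_2n},\qquad \mathbb P_n(|R|>\delta)\le\mathbb P_n(\mathcal A)+e^{-c_2n}.$$

The likelihood ratio of $(H^+,H,\sigma')$ between the two experiments is $Z^+(H^+)$. Hence

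$$\mathbb P_n(\mathcal A)\le\mathbb P_n(\log Z^+>c_2n)+e^{-c_2n}.$$

The function $\log Z^+$ is $C$-Lipschitz and has mean $o(n)$ along the given sequence. So (11) finishes the proof. $\square$

For a function expanded in the basis $(Y_S)$, its *truncation at degree $D$* keeps the terms with $|S|\le D$. The next lemma holds even where $\|Z\|_2$ grows exponentially.

**Lemma 3.1.** *Let $\alpha<\alpha_*$, and let $D=\lceil\Lambda'\log n\rceil$ with $\Lambda'$ a sufficiently large constant. Let $F_T^s$ be the truncation of $Z_T^s$ at degree $D$, and write $F_T=F_T^\theta$. For sets $T,T'$ of bounded size and all $s\in[0,\theta]$,*

$$B(T,T'):=\tilde{\mathbb E}[F_TF_{T'}]\le Cn^{-|T\cup T'|/2}, \tag{12}$$

$$\|Z_T^s-F_T^s\|_1\le Cn^{-2}. \tag{13}$$

*Proof. Step 1: the coefficients of $Q$.* Let $Q_j$ be the coefficient of $z^j$ in $\prod_e(1+zx_e)$. By (1), $\kappa<1$, so we can choose $t,r>1$ with $tr\kappa<1$. Cauchy's estimate on $|z|=t$ and the inequality $|1+y|\le\exp(\operatorname{Re}y+|y|^2/2)$ give

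$$|Q_j|\le Ct^{-j}\exp\Big(t\Big|\sum_ex_e\Big|\Big).$$

Put $\rho^2=R^2+M^2+M'^2$. By (9), $\sum_ex_e=\kappa nR^2/2+O(n\rho^3+1)$. Each of $R,M,M'$ is an average of $n$ independent signs. Thus $\mathbf Ee^{\lambda nR^2/2}\le(1-\lambda)^{-1/2}$ for $0\le\lambda<1$, and similarly for $M$ and $M'$. For a small enough constant $\delta>0$, Hölder's inequality now gives

$$\big(\mathbf E[|Q_j|^r\mathbf 1\{\rho\le\delta\}]\big)^{1/r}\le Ct^{-j}\qquad\text{for all }j. \tag{14}$$

Let $Q_{\le D}=\sum_{j\le D}Q_j$. We have $|Q_{\le D}|\le e^{O(\log^2n)}$ and $\mathbf P(\rho>\delta)\le e^{-cn}$. Together with (14), this shows that $\mathbf E|Q_{\le D}|^r\le C$.

*Step 2: proof of (12).* Orthogonality gives $B(T,T')=\mathbf E[\sigma_T\sigma'_{T'}Q_{\le D}]$. As $Q_{\le D}$ is invariant under relabelling vertices, we may replace $\sigma_T\sigma'_{T'}$ by its average over relabellings. This is an average of at least $\binom n{|T\cup T'|}$ orthonormal monomials, so its $L^2(\mathbf P)$ norm is $O(n^{-|T\cup T'|/2})$.

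For $q\ge2$, the $L^q$ norm of a polynomial of degree $m$ in independent signs is at most $(q-1)^{m/2}$ times its $L^2$ norm [16, Chapter 9]. Hölder's inequality and Step 1 therefore give (12).

*Step 3: posterior overlaps are small.* Resample each indicator $A_e$ from Bernoulli$(p)$, independently with probability $1-s/\theta$. The associated averaging operator contracts $L^1(\tilde{\mathbb P}_n)$ and multiplies $Y_S$ by $(s/\theta)^{|S|}$. It sends $Z_T$ to $Z_T^s$ and $F_T$ to $F^s_T$. In particular, it suffices to prove (13) for $s=\theta$.

For non-empty even $T$ of bounded size, this contraction, (8) and (5) give

$$\|Z_T^s\|_1^2\le\|Z_T\|_1^2\le\mathbb ER^{|T|}+O(1/n)\le\Delta_n+O(1/n).$$

By Lemma 2.3, it follows that $I_n=o(n)$ at every parameter below $\alpha_*$. Apply Lemma 2.4 with some $\alpha^+\in(\alpha,\alpha_*)$. A posterior sample has uniform marginal law, so $M'$ concentrates as $M$ does. Thus two posterior samples satisfy

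$$\mathbb P_n(\rho>\delta)\le e^{-2c_0n}$$

for some $c_0>0$. By (11), the event $\mathcal B=\{Z\le e^{c_0n}\}$ has $\mathbb P_n(\mathcal B^c)\le e^{-cn}$.

*Step 4: proof of (13).* Let $g(\sigma)$ be either $1$ or $1+\sigma_T$, so that $0\le g\le2$. Put $Z_g=\mathbf E[g(\sigma)L_\sigma]$, and let $F_g$ be its truncation at degree $D$. Then $0\le Z_g\le2Z$, and $|F_g|\le e^{O(\log^2n)}$ everywhere. Since $F_g$ is an orthogonal projection of $Z_g$,

$$\|Z_g\mathbf 1_{\mathcal B}-F_g\|_2^2=\|Z_g\mathbf 1_{\mathcal B}\|_2^2-\|F_g\|_2^2+2\tilde{\mathbb E}[Z_g\mathbf 1_{\mathcal B^c}F_g].$$

The last term is at most $e^{O(\log^2n)}\mathbb P_n(\mathcal B^c)\le e^{-cn}$.

Expand the first term as an average over $(\sigma,\sigma')$. The part with $\rho>\delta$ is at most

$$4\,\tilde{\mathbb E}\big[Z^2\mathbf 1_{\mathcal B}\,\mathbb P_n(\rho>\delta\mid H)\big]\le4e^{c_0n}\,\mathbb P_n(\rho>\delta)\le4e^{-c_0n}.$$

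In the part with $\rho\le\delta$ we may drop $\mathbf 1_{\mathcal B}$, because $g\ge0$. Hence

$$\|Z_g\mathbf 1_{\mathcal B}\|_2^2\le\mathbf E[g(\sigma)g(\sigma')Q\,\mathbf 1\{\rho\le\delta\}]+e^{-cn}.$$

By Step 1,

$$\|F_g\|_2^2=\mathbf E[g(\sigma)g(\sigma')Q_{\le D}\mathbf 1\{\rho\le\delta\}]+O(e^{-cn}).$$

Subtracting and using (14), we find $\|Z_g\mathbf 1_{\mathcal B}-F_g\|_2^2\le Ct^{-D}+e^{-cn}\le Cn^{-4}$ once $\Lambda'$ is large. Also $\|Z_g\mathbf 1_{\mathcal B^c}\|_1\le2\mathbb P_n(\mathcal B^c)$. So $\|Z_g-F_g\|_1\le Cn^{-2}$, and the difference of the two choices of $g$ gives (13). $\square$

*Proof of Theorem 2.1.* Take $\Lambda'\ge\Lambda$ in Lemma 3.1. The assertion for $|T|\ge4$ follows from (12) and (13), since $\|F_T^s\|_2\le\|F_T\|_2$.

*Step 1: diagrams.* A *diagram* $\omega$ consists of a set $S(\omega)$ of at most $D$ hyperedges, called its support, and a non-empty even subset $\omega_e\subseteq e$ for each $e\in S(\omega)$. Its *boundary* is $\partial\omega=\bigoplus_e\omega_e$. For a family $\Omega$ of diagrams, put

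$$F(\Omega)=\sum_{\omega\in\Omega}s^{|S(\omega)|}Y_{S(\omega)}.$$

Expanding $L_\sigma^s$ shows that $F_T^s=F(\{\omega:\partial\omega=T\})$.

Give weight $(s^2\hat p)^{|S|}$ to a pair of diagrams with the same support $S$. Then $\tilde{\mathbb E}[F(\Omega)F(\Omega')]$ is the total weight of such pairs in $\Omega\times\Omega'$. The weights are non-negative and increase with $s$. Any collection of pairs with boundaries $T,T'$ therefore has weight at most $B(T,T')$. We will also use that $\hat p$ times the number of $d$-sets containing $j$ given vertices is $O(n^{1-j})$.

We claim the following.

$(\star)$ *Let $x,w,2$ be distinct vertices, and let $T'$ have bounded size. The pairs with boundaries $\{w,2\}$ and $T'$ whose support has a hyperedge through $x$ have total weight $O(n^{-2})$.*

To see this, remove such a hyperedge $e$ from both diagrams. Suppose $e$ contains exactly $j$ of the vertices $w,2$. The choices of $e$ and of its two subsets contribute a factor $O(n^{-j})$. The new first boundary $\{w,2\}\oplus\omega_e$ has at least $4-2j$ elements. By (12), the remaining pairs have weight $O(n^{j-2})$. This proves $(\star)$.

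Taking $x=w'$ in $(\star)$ gives $B(\{w,2\},\{w',2\})=O(n^{-2})$ for $w\ne w'$. Using (12) for $w=w'$, we obtain

$$\Big\|\sum_{w\ne2}F_{\{w,2\}}\Big\|_2=O(1). \tag{15}$$

*Step 2: the decomposition.* Fix an order on the $d$-sets. Let $\partial\omega=\{u,2\}$ with $u\ne2$, and let $e$ be the first hyperedge with $u\in\omega_e$. If $\omega_e=\{u,w\}$ with $w\ne2$, we say that $\omega$ *steps* along $(e,w)$. We then remove $e$ and repeat with the remaining diagram, whose boundary is $\{w,2\}$. Otherwise $\omega$ *stops*.

Let $\Omega_u^{<k}$ consist of the diagrams with boundary $\{u,2\}$ that make fewer than $k$ steps, and $\Omega_u^{\ge k}$ of those that make at least $k$. Define

$$G'_k=F(\Omega_1^{\ge k}),\qquad G_k=F(\Omega_1^{<k})+Z^s_{\{1,2\}}-F^s_{\{1,2\}}.$$

Let $\pi$ be a loose path from $1$ to $2$ with $k<|\pi|\le D$. We have $\tilde{\mathbb E}[Y_S\mathbf 1\{\pi\subseteq H\}]=p^{|\pi|}\mathbf 1\{S\subseteq\pi\}$. The incidence graph of $\pi$ is a tree, so exactly one diagram with boundary $\{1,2\}$ is supported inside $\pi$. It uses all of $\pi$ and makes $|\pi|-1$ steps. This proves the identity in the theorem.

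Below, put $\hat\alpha=\hat p(d-1)\binom{n-1}{d-1}=\alpha+O(1/n)$. There are at most $\hat\alpha/\hat p$ possible first steps from any vertex.

*Step 3: few steps.* Let $\mu_k$ be the maximum of $\|F(\Omega)\|_1$ over all $u\ne2$ and all subfamilies $\Omega\subseteq\Omega_u^{<k}$. Then $\mu_0=0$. Fix such a family with $k\ge1$.

Group the diagrams that stop at once according to $(e,\omega_e)$. Each group contributes $sY_e$ times a function independent of $A_e$. That function has $L^2$ norm at most $B(T,T)^{1/2}$, where $T=\{u,2\}\oplus\omega_e$. Also $\|Y_e\|_1=2p$. The groups with $2\in e$ thus contribute $O(1/n)$ in total to the $L^1$ norm. If $2\notin e$, then $|T|=|\omega_e|\ge4$, so these groups also contribute $O(1/n)$ by (12).

The other diagrams contribute $s\sum_{(e,w)}Y_eF(\Omega_{e,w})$, where $\Omega_{e,w}\subseteq\Omega_w^{<k-1}$ and no diagram in $\Omega_{e,w}$ uses $e$. Write this as

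$$s\sum_{(e,w)}\frac{A_e}{1-p}F(\Omega_{e,w})\ -\ s\hat p\sum_{(e,w)}F(\Omega_{e,w}).$$

By independence, the first term has $L^1$ norm at most $s\hat\alpha\mu_{k-1}$. In the basis $(Y_S)$, the term being subtracted has coefficients between zero and those of

$$\theta\hat p\binom{n-2}{d-2}\sum_{w\ne2}F_{\{w,2\}}.$$

Its $L^2$ norm is therefore $O(1/n)$, by (15). Altogether,

$$\mu_k\le s\hat\alpha\,\mu_{k-1}+C/n.$$

Iterating this inequality and using (13) gives the bound on $G_k$.

*Step 4: many steps.* Let $\nu_k=\max_{u\ne2}\|F(\Omega_u^{\ge k})\|_2^2$. By (12), $\nu_0\le C/n$. For $k\ge1$, consider two diagrams in $\Omega_u^{\ge k}$ with the same support and with first steps $(e,w)$ and $(e',w')$. Remove $e$ from both.

If the first steps agree, both remaining diagrams lie in $\Omega_w^{\ge k-1}$. Such pairs have total weight at most $s^2\hat\alpha\nu_{k-1}$.

Otherwise, the remaining support has a hyperedge through $u$ if $e'\ne e$, and through $w'\ne w$ if $e'=e$. The first remaining boundary is $\{w,2\}$. Given $e$, the second has $O(1)$ possible values. By $(\star)$, such pairs have total weight $O(n^{-2})$. Hence

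$$\nu_k\le s^2\hat\alpha\,\nu_{k-1}+Cn^{-2}.$$

Since $s^2\hat\alpha\le\kappa+O(1/n)$ and $\kappa<1$, we get $\nu_k\le C(\alpha s^2)^k/n+Cn^{-2}$. This is the bound on $G'_k$. $\square$

*Proof of Theorem 2.2.* (1) Fix a loose path $\pi$ from $1$ to $2$ of length at most $k$. By (3), it suffices to show that

$$\sum_{\pi'\ne\pi}p^{|\pi'\setminus\pi|}\le C\alpha^k/n,$$

where $\pi'$ ranges over the other such paths.

Suppose $\pi'$ has length $j$ and shares $i$ hyperedges with $\pi$. The common vertices and hyperedges form $r\ge2$ components, each a single vertex or a subpath of both paths. They contain $(d-1)i+r$ vertices, so $\pi'$ has $(d-1)(j-i)+1-r$ other vertices.

Describe $\pi'$ by listing its vertices in order along the path, which can be done in $((d-2)!)^j$ ways. A component with $i'$ hyperedges is placed by choosing $i'$, its positions in the two paths, its direction, and one of $O(((d-2)!)^{i'})$ orders of its vertices. After summing over the other vertices, each choice of lengths and positions contributes at most

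$$C^r\alpha^{j-i}n^{1-r}.$$

There are at most $(Ck^3)^r$ such choices, so the terms with $r\ge3$ total $O(k^9\alpha^k/n^2)$. When $r=2$, the components contain $1$ and $2$ respectively, and their positions are forced. These terms total at most

$$\frac Cn\sum_{j\le k}\ \sum_{i_1,i_2\ge0}\alpha^{j-i_1-i_2}\le C\alpha^k/n.$$

(2) Apply the same count to two distinct loose cycles. Now $r\ge0$, and the second cycle has $(d-1)(j-i)-r$ other vertices. This gives $\tilde{\mathbb E}X^2\le C\alpha^{2k}$. Dominating the block model by the Erdős–Rényi model with parameter $\alpha_1=2+2^{d-1}\alpha$, we obtain a constant $A_0$ such that

$$\mathbb EX^2\le n^{A_0}\qquad\text{for all }k\le\log_\alpha n. \tag{16}$$

Let $f(H)$ be the largest size of a family of distinct loose cycles in $H$, of length at most $k$, that uses each hyperedge at most $h$ times. This function is $h$-Lipschitz, and $f=X$ if no hyperedge lies on more than $h$ such cycles. By (16) and the Cauchy–Schwarz inequality, it suffices to show that this condition fails with probability $o(n^{-A_0})$.

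Removing a hyperedge from a loose cycle leaves a loose path between two of its vertices. So we need only bound the number of loose paths of length at most $k$ between every two vertices $u,v$.

Let $U$ be the union of these paths in $H$. If $U$ is non-empty, we build it by starting from one path and adding *ears*. Let $S$ be the part built so far, with vertex set $V(S)$. An ear is one of the following:

- a new hyperedge with at least two vertices in $V(S)$;
- a loose path of new hyperedges, of length at most $k$, that meets $V(S)$ exactly in its two endpoints.

An ear exists inside $U$ as long as $S\ne U$. Indeed, take one of the paths that is not contained in $S$, and suppose it has no ear of the first kind. Start at its first new hyperedge and follow it to the next hyperedge that meets $V(S)$. Such a hyperedge exists because $v\in V(S)$, and this segment is an ear of the second kind.

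Each ear adds at most $kd$ vertices and raises $\operatorname{rk}(S)$ by at most $d-1$. By (3), the sum of $p^{\text{length}}$ over all possible ears of $S$ is at most $C|V(S)|^2\alpha^k/n$. For $\alpha^k\le n$, (2) and a union bound give

$$\mathbb P_n(\text{at least }m\text{ ears are added})\le C\big(Cm^2k^2\alpha^k/n\big)^m. \tag{17}$$

If fewer than $m$ ears are added, then $U$ has at most $mkd$ vertices. It also contains at most $2^{(d-1)m}$ loose paths from $u$ to $v$, since these give distinct elements of one coset of the cycle space of its incidence graph.

Put $A=A_0+3$. For $k_1=\lceil\frac12\log_\alpha n\rceil$, a large constant $m$ makes (17) $O(n^{-A})$. Outside an event of probability $O(n^{2-A})$, every two vertices are therefore joined by $O(1)$ loose paths of length at most $k_1$. This settles the first choice of $(k,h)$.

For $k_2=\lfloor\log_\alpha(cn/\log^4n)\rfloor$, take $m=\lceil A\log n\rceil$. If $c$ is small, (17) is again $O(n^{-A})$. Outside a further event of probability $O(n^{2-A})$, every $U$ then has $O(\log^2n)$ vertices. As $k_2\le2k_1$, a loose path of length in $(k_1,k_2]$ splits at a vertex of $U$ into two loose paths of length at most $k_1$. So every two vertices are joined by $O(\log^2n)$ loose paths of length at most $k_2$. This settles the second choice. $\square$

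## 4 Discussion on the edit distance

By duality, Theorem 1.2 compares the two models through all Lipschitz parameters at once. Examples are the maximum cut, the minimum bisection, the matching number and the independence number. If $\beta<1$, the mean of each differs between the models by $O(1)$. If $\beta>1$ and $\alpha<\alpha_*$, the difference is $O(n^\gamma/\log n)$, and a cycle packing number attains this up to logarithms.

Three points remain open. First, we have not found the exact logarithmic factor in $W_n$ for $\beta>1$. The loss in our lower bound comes from controlling the number of cycles through every hyperedge simultaneously. Second, for $d\ge5$ we do not treat $\alpha=\alpha_*$, and for $\alpha_*<\alpha\le\theta^{-2}$ our linear lower bound holds only along a subsequence. Third, $W_n$ is a mean, and rare outcomes may dominate it. Our lower bounds do not determine how many changes are needed with high probability.

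## 5 Conclusion

The regime below the detection threshold of the sparse HSBM is divided by the line $\beta=1$. On one side, the posterior correlation of two spins has order $1/n$, and a bounded expected number of changes converts the Erdős–Rényi hypergraph into the block model. On the other side, the correlation has order $n^{\gamma-1}$ and the number of changes is $n^{\gamma+o(1)}$, where $\gamma=\log\beta/\log\alpha$. Both exponents are set by loose paths and cycles of length at most $\log_\alpha n$, for every hyperedge size.

Our couplings come from duality. Whether the required changes can be found in polynomial time is a natural next question.
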